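# Approximate Clifford Embeddings of the Quadratic Cone in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmieta and Alizadeh obtain dimension-free iteration bounds for the quadratic cone by representing it with $2^n\times2^n$ Clifford matrices, half of whose eigenvalues vanish on the boundary of the cone. We show that matrices of polynomial order suffice at any fixed accuracy. Given $\varepsilon,\delta>0$, the cone has a linear matrix description of order $O_{\varepsilon,\delta}(n^{C(\varepsilon,\delta)})$ in which, at every boundary point, a fraction $1/(3+\delta)$ of the eigenvalues is within relative distance $\varepsilon$ of zero. This fraction does not depend on $\varepsilon$. The main step is an approximate solution of Hurwitz's problem: there are bilinear maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^M$ with $|f(x,y)|=(1\pm\varepsilon)|x||y|$ for all $x,y$, where $M\le(2+\delta)m$ and $m$ is polynomial in $n$ for fixed $\varepsilon,\delta$. Our maps are complex linear in $x$, and among such maps the factor 2 is asymptotically optimal.

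## 1 Introduction

Consider the quadratic cone
$$\mathcal Q_n=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^n:\ x_0\ge|\bar x|\},$$
and a linear map $L$ into the symmetric $N\times N$ matrices such that $L(x)\succeq0$ exactly when $x\in\mathcal Q_n$. The standard example is the arrow matrix, with $N=n+1$. The iteration bounds that it inherits from semidefinite programming grow like $\sqrt n$.

Schmieta and Alizadeh [SA98] use instead the regular representation of the Clifford algebra. There $N=2^n$, but the only eigenvalues of $L(x)$ are $x_0\pm|\bar x|$, each with multiplicity $N/2$. Because the multiplicities are so high, the trace can be multiplied by $k=2/N$ without the Frobenius norm of $L(x)$ falling below its spectral norm. The iteration bound then depends on $r=kN=2$ rather than on $N$.

We ask how much of this survives when $N$ is polynomial in $n$. Say that $L$ is an $(\varepsilon,r)$-*embedding* if it sends $(1,0)$ to $I$ and, at every boundary point $x$, at least $N/r$ eigenvalues of $L(x)$ are at most $\varepsilon x_0$. The familiar candidates each have a drawback.

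1. The arrow matrix has $\varepsilon=0$ and linear order, but $r=n+1$.
2. Clifford matrices have $\varepsilon=0$ and $r=2$, but exponential order. By a theorem of Adams, $r=2$ forces exponential order for every $\varepsilon<1$ (see §4.3).
3. Random matrices have linear order, but $r\to\infty$ as $\varepsilon\to0$. For Wigner matrices the semicircle law gives $r$ of order $\varepsilon^{-3/2}$.

We prove that for every fixed $\varepsilon,\delta>0$ there are $(\varepsilon,3+\delta)$-embeddings of polynomial order (Theorem 3). The degree of the polynomial depends on $\varepsilon$ and $\delta$. The norm inequality of [SA98] then holds, up to a factor $1-2\varepsilon\kappa$, for all scaled directions at points of condition number $\kappa$. So the rescaled log-determinant barrier method has a dimension-free rate as long as its iterates satisfy $\kappa\le1/(4\varepsilon)$. This is a statement about what matrix representations can achieve. Algorithms that work directly with the cone [MT00] need no matrices and have no such restriction.

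Behind this is a result on bilinear maps. Hurwitz's problem asks for bilinear $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^M$ with $|f(x,y)|=|x||y|$; see [Sha00]. If $M=m$, then $m$ is exponential in $n$. For smaller $m$, splitting $x$ into groups of about $\log m$ coordinates gives $M/m=O(n/\log m)$. If a relative error $\varepsilon$ is allowed, Gaussian coefficients work, as in Dvoretzky's theorem [FLM77], but they need $M/m$ of order $\varepsilon^{-2}$. We know of no earlier construction with polynomial $m$ in which $M/m$ is bounded independently of both $n$ and $\varepsilon$. Theorem 1 gives $M/m\le2+\delta$ for any $\delta>0$.

Our maps are complex linear in $x$. They are thus approximate versions of the complex orthogonal designs of Tarokh, Jafarkhani and Calderbank [TJC99], whose rate is $m/M$. The exact designs of rate at least $1/2$ in [TJC99, Lia03, DR11] have size exponential in $n$. We reach every rate below $1/2$ in polynomial size, at any fixed accuracy. Theorem 2 shows that no fixed rate above $1/2$ is possible, in any size, once $\varepsilon$ is small and $n$ is large. For general real maps we do not know whether the factor 2 is optimal.

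Some related work concerns exact identities. Netzer and Thom [NT12] show that determinantal representations of powers of $1-|\bar x|^2$ have exponential order. Kummer [Kum16] and Li and Shu [LS26] bound the order of matrix descriptions of the ball without regard to multiplicities. Hrubeš [Hru24] constructs short sums-of-squares formulas with complex coefficients, which need not preserve Euclidean norms.

Our construction also borrows from earlier work. Its skeleton, formed by the three middle levels of an exterior algebra, is an exact design with the maximal rate found by Liang [Lia03]. Random matrices on overlapping tensor factors appear in Śniady's models of $q$-Gaussian variables [Sni01]. Estimating norms through creation and annihilation parts is familiar from the $q$-Fock spaces of Bożejko and Speicher [BS91]. The new ingredient is a system of pairwise projections that keeps the Clifford cancellations exact and prevents the remaining errors from adding up.

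Section 2 fixes notation. Section 3 contains the construction and the matching bound on the rate. In section 4 we return to the quadratic cone, and in section 5 we list open problems.

## 2 Definitions and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{HS}$ for the unscaled Frobenius norm. Matrix units are denoted by $E_{ij}$, and $[s]=\{1,\dots,s\}$.

For $x\in\mathbb R^{n+1}$ put $\lambda_{1,2}(x)=x_0\pm|\bar x|$. For $x$ in the interior of $\mathcal Q_n$ put $\kappa(x)=\lambda_1(x)/\lambda_2(x)$. Let $e=(1,0,\dots,0)$.

**Definition 1** *An $\varepsilon$-composition of size $[n,m,M]$ is a bilinear map $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^M$ such that*
$$(1-\varepsilon)|x|^2|y|^2\le|f(x,y)|^2\le(1+\varepsilon)|x|^2|y|^2\quad\text{for all }x,y.\tag1$$
*A complex $\varepsilon$-composition of size $[n,m,p]$ is a map $f:\mathbb C^n\times\mathbb R^m\to\mathbb C^p$ that is complex linear in $x$, real linear in $y$, and satisfies (1).*

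A complex $\varepsilon$-composition of size $[n,m,p]$ is in particular an $\varepsilon$-composition of size $[2n,m,2p]$. Its rate is $m/(2p)$.

**Definition 2** *An $(\varepsilon,r)$-embedding of $\mathcal Q_n$ of order $N$ is a linear map $L$ from $\mathbb R^{n+1}$ to the real symmetric $N\times N$ matrices such that*

1. *$L(e)=I$, and $L(x)\succeq0$ if and only if $x\in\mathcal Q_n$;*
2. *for each $x$ on the boundary of $\mathcal Q_n$, at least $N/r$ eigenvalues of $L(x)$ are at most $\varepsilon x_0$.*

With such an embedding we use, as in [SA98], the scalar product $\langle X,Y\rangle=k\operatorname{Tr}(XY^T)$ with $k=r/N$, and its norm $\|\cdot\|_F$. Thus $\langle I,I\rangle=r$.

We need three standard facts. Let $g=(g_\lambda)_{\lambda\in\Lambda}$ be a finite family of independent standard complex Gaussians, so that $\mathbb E|g_\lambda|^2=1$.

**Concentration** [BLM13]. If $\varphi$ is real valued and $c$-Lipschitz, then
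$$\Pr\{\varphi(g)>\mathbb E\varphi(g)+t\}\le e^{-t^2/c^2}.$$

**Nets** [Ver18]. The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points. The maximum modulus of a real quadratic form on the sphere is at most twice its maximum modulus on such a net.

**Fock space** [Jan97]. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $g,\bar g$, with the $L^2$ scalar product. Put $a_\lambda=\partial/\partial\bar g_\lambda$ and $b_\lambda=\partial/\partial g_\lambda$. Multiplication by $g_\lambda$ equals $a_\lambda+b_\lambda^*$, and $b_\lambda b_\mu^*=\delta_{\lambda\mu}+b_\mu^*b_\lambda$. There is an orthogonal decomposition
$$\mathcal P_d\cong\bigoplus_{d'+d''\le d}\operatorname{Sym}^{d'}(\mathbb C^\Lambda)\otimes\operatorname{Sym}^{d''}(\mathbb C^\Lambda).\tag2$$
On each summand $a_\lambda^*a_\mu$ acts on the first factor, as the restriction of $\sum_{t=1}^{d'}E^{(t)}_{\lambda\mu}$. Here $E^{(t)}_{\lambda\mu}$ is the matrix unit in position $t$ of $(\mathbb C^\Lambda)^{\otimes d'}$. The operator $b_\lambda^*b_\mu$ acts in the same way on the second factor.

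## 3 Approximate compositions

### 3.1 The construction

Fix integers $n\ge1$ and $s,\ell\ge2$. We call the elements of $[2\ell]$ *sites* and the elements of $[s]$ *colors*. A *state* of the site $\alpha$ consists of a number in $[n]$ and, for every other site $\beta$, a color $c_{\alpha\beta}$, which we call the color of $\alpha$ toward $\beta$. Let $\Omega_\alpha$ be the set of states of $\alpha$, and let
$$\mathcal H=\bigotimes_{\alpha\in[2\ell]}\mathbb C^{\Omega_\alpha}.$$

For a pair $\{\alpha,\beta\}$ let $P_{\alpha\beta}$ be the projection onto the span of the basis vectors with $c_{\alpha\beta}\ne c_{\beta\alpha}$. It is diagonal and acts only on the factors $\alpha$ and $\beta$. A set $S$ of sites *cuts* a pair if it contains exactly one of its members. Let $P_S$ be the product of the $P_{\alpha\beta}$ over all pairs cut by $S$, and let $\mathcal H_S$ be its range. Different pairs involve different colors, so
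$$\dim\mathcal H_S=(1-1/s)^{|S|(2\ell-|S|)}\dim\mathcal H.$$

Let $(e_S)$ be the standard orthonormal basis of the exterior algebra of $\mathbb C^{2\ell}$, and let $\psi_\alpha^*$ be exterior multiplication by the $\alpha$-th unit vector. Then $\psi_\beta\psi_\alpha^*+\psi_\alpha^*\psi_\beta=\delta_{\alpha\beta}I$. Define
$$\mathcal V_j=\bigoplus_{|S|=\ell+j}e_S\otimes\mathcal H_S\quad(j=-1,0,1),\qquad P=\sum_Se_Se_S^*\otimes P_S,\qquad m_0=\dim_{\mathbb C}\mathcal V_0.$$
A set of size $\ell\pm1$ cuts exactly one pair fewer than a set of size $\ell$. Hence
$$\dim\mathcal V_{\pm1}=\frac{\ell}{\ell+1}\cdot\frac{s}{s-1}\,m_0,\qquad m_0\le(ns^{2\ell})^{2\ell}.\tag3$$

Let $T=(T_\alpha)$ be any family of matrices, where $T_\alpha$ acts on the factor $\mathbb C^{\Omega_\alpha}$. Define $X_\pm(T):\mathcal V_0\to\mathcal V_{\pm1}$ by
$$X_+(T)=P\sum_\alpha\psi_\alpha^*\otimes T_\alpha,\qquad X_-(T)=P\sum_\alpha\psi_\alpha\otimes T_\alpha^*.$$
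The first lemma says that the projections do not disturb the cancellation of mixed terms.

**Lemma 1** *The operator $X_+^*X_++X_-^*X_-$ preserves each summand $e_S\otimes\mathcal H_S$ of $\mathcal V_0$, and acts there as $W_S^++W_S^-$, where*
$$W_S^+=\sum_{\alpha\notin S}P_ST_\alpha^*P_{S\cup\alpha}T_\alpha P_S,\qquad W_S^-=\sum_{\alpha\in S}P_ST_\alpha P_{S\setminus\alpha}T_\alpha^*P_S.$$

**Proof:** The terms containing $T_\alpha$ and $T_\alpha^*$ give $W_S^++W_S^-$. For $\alpha\ne\beta$ there are two terms containing $T_\alpha$ and $T_\beta^*$. Both vanish on $e_S\otimes\mathcal H_S$ unless $\alpha\notin S$ and $\beta\in S$. In that case, with $S'=(S\cup\alpha)\setminus\beta$, they are
$$\psi_\beta\psi_\alpha^*e_S\otimes P_{S'}T_\beta^*P_{S\cup\alpha}T_\alpha P_S\qquad\text{and}\qquad\psi_\alpha^*\psi_\beta e_S\otimes P_{S'}T_\alpha P_{S\setminus\beta}T_\beta^*P_S.$$

Consider a pair cut by $S\cup\alpha$. It is not $\{\alpha,\beta\}$. If it avoids $\alpha$, then it is cut by $S$ and its projection commutes with $T_\alpha$, so the projection is absorbed by $P_S$. Otherwise it avoids $\beta$. Then it is cut by $S'$ and its projection commutes with $T_\beta^*$, so the projection is absorbed by $P_{S'}$. Thus $P_{S\cup\alpha}$ can be deleted from the first term.

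The set $S\setminus\beta$ does not cut $\{\alpha,\beta\}$ either. The same argument, with the roles of $\alpha$ and $\beta$ exchanged, deletes $P_{S\setminus\beta}$ from the second term. Now $T_\alpha$ commutes with $T_\beta^*$, while $\psi_\alpha^*$ anticommutes with $\psi_\beta$. So the two terms cancel. ∎

We shall take the $T_\alpha$ to be Gaussian. Each summand of $W_S^\pm$ is then built from nearly square Wishart matrices, and is far from a multiple of the identity. Without the projections the summands would act on separate tensor factors, and their extreme eigenvalues would add. With the projections, the summand for $\alpha$ depends on colors that the other summands change. We show next that this makes the sum nearly scalar in the spectral norm.

### 3.2 The norm estimate

Throughout this subsection the entries $g_{\alpha\rho j}=(T_\alpha)_{\rho j}$ are independent standard complex Gaussians. Put
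$$J=n(s-1)^\ell s^{\ell-1},\qquad R=ns^\ell(s-1)^{\ell-1},\qquad K=26\,s\log_2\ell.$$
Note that $J\le R$.

Fix $S$ with $|S|=\ell$, and let $O$ be its complement. The operator $W_S^+$ does not change the states of the sites in $S$, so it splits into blocks indexed by those states. Fix one block. In it the state of $\alpha\in O$ ranges over the set $I_\alpha\subset\Omega_\alpha$ defined by $c_{\alpha\beta}\ne c_{\beta\alpha}$ for all $\beta\in S$. This set has $J$ elements, and the colors of $\alpha$ toward the other sites of $O$ are unrestricted. The block acts on $\mathcal G=\bigotimes_{\alpha\in O}\mathbb C^{I_\alpha}$.

Let $\alpha\in O$ and $\rho\in\Omega_\alpha$. We say that a site $\gamma\in O\setminus\alpha$ *blocks* $\rho$ if the color of $\rho$ toward $\gamma$ equals $c_{\gamma\alpha}$. Let $Z_\alpha(\rho)$ be the diagonal projection, on the factors of $\mathcal G$ other than $\alpha$, onto the states in which no site blocks $\rho$. Then $\sum_\rho Z_\alpha(\rho)=RI$, and our block of $W_S^+$ is
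$$W=\sum_{\alpha\in O}\ \sum_{\rho\in\Omega_\alpha}\ \sum_{i,j\in I_\alpha}\bar g_{\alpha\rho i}\,g_{\alpha\rho j}\ E_{ij}\otimes Z_\alpha(\rho),\tag4$$
where $E_{ij}$ acts on the factor $\alpha$. Let $\Lambda$ be the set of triples $(\alpha,\rho,j)$ occurring here.

The main estimate is combinatorial. A *configuration* with $d$ *particles* is a basis vector of $\mathcal G\otimes(\mathbb C^\Lambda)^{\otimes d}$. It specifies a state $i_\alpha\in I_\alpha$ for each $\alpha\in O$, and a triple $(\alpha_t,\rho_t,j_t)\in\Lambda$ for each particle $t\in[d]$. We call $\alpha_t$ the *owner* of $t$. The particle is *matched* if $j_t=i_{\alpha_t}$. It is *active* if it is matched and no site blocks $\rho_t$.

The configurations in which $t$ is active fall into classes of size $J$, which we call *$t$-fibers*. Within a $t$-fiber the common value $j_t=i_{\alpha_t}$ runs through $I_{\alpha_t}$ and all other data are fixed. Let $u_F$ be the indicator vector of the fiber $F$, normalized to length one, and put
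$$\Phi_t=\sum_{F\text{ a }t\text{-fiber}}u_Fu_F^*.$$

**Lemma 2** *If $d^2\le J$, then $\big\|\sum_{t=1}^d\Phi_t\big\|_2\le K$.*

**Proof:** In a given configuration, let $A$ be the set of sites that own a matched particle. For $\alpha\in A$ let $t(\alpha)$ be the first such particle, and let $v_\alpha$ be the number of sites blocking $\rho_{t(\alpha)}$. Let $v_\alpha^\gamma$ be the number of these sites other than $\gamma$. For $\gamma\in O$ define
$$\Psi=\sum_{\alpha\in A}2^{-v_\alpha},\qquad\Psi_\gamma=\sum_{\alpha\in A\setminus\gamma}2^{-v_\alpha^\gamma},\qquad Y_\gamma=\sum_{\substack{\alpha\in A\setminus\gamma\\ \gamma\text{ blocks }\rho_{t(\alpha)}}}2^{-v_\alpha^\gamma}.$$

Let $F$ be a $t$-fiber and let $\gamma=\alpha_t$. The set $A\setminus\gamma$ is constant on $F$, and so are $t(\alpha)$ and $v_\alpha^\gamma$ for $\alpha\in A\setminus\gamma$. Hence $\Psi_\gamma$ is constant on $F$. In a uniformly random member of $F$, the colors $c_{\gamma\alpha}$ with $\alpha\in O\setminus\gamma$ are independent and uniform. Therefore $Y_\gamma$ has mean $\Psi_\gamma/s$ and variance at most $\Psi_\gamma/s$.

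Split $F$ into three parts:

- $F_1$ consists of the configurations in which $\gamma$ owns a matched particle other than $t$;
- $F_2$ consists of the remaining configurations with $Y_\gamma<\Psi_\gamma/(2s)$;
- $F_3$ is the rest.

Clearly $|F_1|\le d$. If $\Psi_\gamma>0$, Chebyshev's inequality gives $|F_2|/J\le4s/\Psi_\gamma$. Write $u_F=u_1+u_2+u_3$ accordingly. Then
$$u_Fu_F^*\preceq3\sum_{q=1}^3u_qu_q^*\preceq3\sum_{q=1}^3\frac{|F_q|}{J}\,\mathbf 1_{F_q},$$
where $\mathbf 1_{F_q}$ is the diagonal projection onto $F_q$.

It follows that $\sum_t\Phi_t\preceq3D$ for a diagonal matrix $D$. Its entry at a configuration $\omega$ is a sum over the particles $t$ active in $\omega$. If $\omega$ lies in the part $F_q$ of its $t$-fiber, we say that $t$ has type $q$, and then $t$ contributes $|F_q|/J\le1$. We now fix $\omega$ and bound this sum.

The particles of type 1 contribute at most $d^2/J\le1$ in total.

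A particle of type 2 or 3 is the only matched particle of its owner $\gamma$, and it is active, so $v_\gamma=0$. Thus these particles have distinct owners, and there are at most $\Psi$ of them. If $\Psi<2$, they contribute at most 1.

Suppose that $\Psi\ge2$. For each such owner $\gamma$ we have $\Psi_\gamma\ge\Psi-1\ge\Psi/2$. So the particles of type 2 contribute at most $\Psi\cdot8s/\Psi=8s$.

The owner of a particle of type 3 satisfies $Y_\gamma\ge\Psi/(4s)$. On the other hand, Jensen's inequality with weights $2^{-v_\alpha}/\Psi$ gives
$$\sum_{\gamma\in O}Y_\gamma=2\sum_{\alpha\in A}v_\alpha2^{-v_\alpha}\le2\Psi\log_2\frac{|A|}{\Psi}\le2\Psi(\log_2\ell-1).$$
Hence there are at most $8s(\log_2\ell-1)$ particles of type 3.

In all cases the entry of $D$ is at most $1+8s\log_2\ell$, and three times this is at most $K$. ∎

**Lemma 3** *Suppose that $K\le\ell$, and let $d$ be a positive even integer with $d^2\le J$. Then*
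$$\mathbb E\operatorname{Tr}(W/R-\ell I)^d\le\big(4\sqrt{K\ell}\big)^d\dim\mathcal G.$$

**Proof:** Regard $W$ as a multiplication operator on $\mathcal G$-valued polynomials in $g,\bar g$. Let $U_a$ and $U_b$ be the columns, indexed by $\alpha\in O$, with entries
$$R^{-1/2}\sum_{\rho,j}E_{\rho j}\otimes Z_\alpha(\rho)\otimes a_{\alpha\rho j}\qquad\text{and}\qquad R^{-1/2}\sum_{\rho,j}E_{\rho j}\otimes Z_\alpha(\rho)\otimes b^*_{\alpha\rho j}.$$
By (4) we have $W/R=(U_a+U_b)^*(U_a+U_b)$. Moreover
$$U_a^*U_a=\frac1R\sum_{\alpha,\rho,i,j}E_{ij}\otimes Z_\alpha(\rho)\otimes a^*_{\alpha\rho i}a_{\alpha\rho j},\tag5$$
$$U_b^*U_b-\ell I=\frac1R\sum_{\alpha,\rho,i,j}E_{ij}\otimes Z_\alpha(\rho)\otimes b^*_{\alpha\rho j}b_{\alpha\rho i}.\tag6$$

Both operators preserve the summands of $\mathcal G\otimes\mathcal P_d$ given by (2). On such a summand, (5) is a restriction of $(J/R)\sum_{t\le d'}\Phi_t$. By Lemma 2 its norm is at most $K$.

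The operator (6) is a restriction of $1/R$ times a sum of $d''$ terms. The $t$-th term annihilates a configuration if some site blocks $\rho_t$, and otherwise exchanges $j_t$ with $i_{\alpha_t}$. Each term has norm at most 1, so (6) has norm at most $d/R\le1$.

Put $\Delta=W/R-\ell I$. For a unit vector $\xi\in\mathcal G\otimes\mathcal P_d$ we obtain
$$|\langle\xi,\Delta\xi\rangle|=\big||U_a\xi+U_b\xi|^2-\ell\big|\le K+2\sqrt{K(\ell+1)}+1\le4\sqrt{K\ell},$$
where we used $52\le K\le\ell$. So the compression of $\Delta$ to $\mathcal G\otimes\mathcal P_d$ has norm at most $4\sqrt{K\ell}$.

The entries of $\Delta$ have degree at most two. If we apply $\Delta$ up to $d/2$ times to a constant vector $w\in\mathcal G$, we therefore stay inside $\mathcal G\otimes\mathcal P_d$. Hence $\mathbb E|\Delta^{d/2}w|^2\le(4\sqrt{K\ell})^d|w|^2$. Summing over an orthonormal basis of $\mathcal G$ proves the lemma. ∎

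Define $B(T):\mathcal V_0\to\mathcal V_1\oplus\mathcal V_{-1}$ and the number $\theta$ by
$$B(T)=\frac1{\sqrt{2\ell R}}\begin{pmatrix}X_+(T)\\X_-(T)\end{pmatrix},\qquad\theta=\sqrt{K/\ell}.$$

**Lemma 4** *If $\theta\le1/81$, then $\|B(T)^*B(T)-I\|_2\le19\theta$ with probability at least $1-e^{-2KR}$.*

**Proof:** Let $d$ be the least even integer with $d\ge\log_2m_0$. We first check that $d^2\le J$. Put $\tau=\log_2J$. Then $\tau\ge\ell-1\ge51$. Since $ns^{2\ell}\le J^3$, (3) gives
$$d\le6\ell\tau+2\le6(\tau+1)\tau+2\le7\tau^2.$$
Thus $d^2\le49\tau^4\le2^\tau=J$.

Let $\Delta_\pm=\bigoplus_{|S|=\ell}(W_S^\pm/R-\ell I)$, acting on $\mathcal V_0$. Summing Lemma 3 over all blocks gives $\mathbb E\operatorname{Tr}\Delta_+^d\le m_0(4\sqrt{K\ell})^d$. Hence $\mathbb E\|\Delta_+\|_2\le8\sqrt{K\ell}$.

The same bound holds for $\Delta_-$. Indeed, $W_S^-$ is the operator $W^+$ formed with the complement of $S$ and with the matrices $T_\alpha^*$, which have the same distribution as the $T_\alpha$. By Lemma 1 we have $B^*B-I=(\Delta_++\Delta_-)/(2\ell)$, and so
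$$\mathbb E\|B^*B-I\|_2\le8\theta.$$

Let $\varphi(T)=\max_{|y|=1}\big||B(T)y|-1\big|$. Then $\varphi\le\|B^*B-I\|_2$, so $\mathbb E\varphi\le8\theta$. The map $T\mapsto B(T)$ is real linear, and Lemma 1 shows that
$$\|B(T)\|_2^2\le\frac1{2\ell R}\sum_\alpha\|T_\alpha\|_{HS}^2$$
for every $T$. Therefore $\varphi$ is $(2\ell R)^{-1/2}$-Lipschitz. By concentration, $\varphi\le9\theta$ except with probability at most $e^{-2\ell R\theta^2}=e^{-2KR}$. When $\varphi\le9\theta$ we have $\|B^*B-I\|_2\le18\theta+81\theta^2\le19\theta$. ∎

**Theorem 1** *Let $0<\varepsilon<1$ and $0<\delta\le1$. Put $s=\lceil2/\delta\rceil+1$, and let $\ell\ge2$ be the least integer with $\ell\ge2\cdot10^5s\,\varepsilon^{-2}\log_2\ell$. Then for every $n\ge1$ and every*
$$m\ge2s\,(ns^{2\ell})^{2\ell}\tag7$$
*there is a complex $\varepsilon$-composition of size $[n,m,p]$ with $p\le(1+\delta)m$. In particular, there is an $\varepsilon$-composition of size $[2n,m,M]$ with $M\le(2+2\delta)m$.*

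**Proof:** The choice of $\ell$ gives $\theta\le\varepsilon/81$. Take independent Gaussian families $T^{(1)},\dots,T^{(n)}$, and put $T(x)=\sum_jx_jT^{(j)}$ for $x\in\mathbb C^n$. For a unit vector $x$, the family $T(x)$ is again standard Gaussian.

Apply Lemma 4 at each point of a $1/4$-net of the unit sphere of $\mathbb C^n$. Since $R\ge n$ and $K\ge52$, the total failure probability is at most $9^{2n}e^{-2KR}\le e^{-n}$. Fix an outcome with no failure. For each unit vector $y\in\mathcal V_0$, the function $x\mapsto|B(T(x))y|^2-|x|^2$ is a real quadratic form. Its modulus is at most $19\theta$ on the net, and hence at most $38\theta\le\varepsilon$ on the sphere.

Now define
$$f(x,y)=\frac1{\sqrt{2\ell R}}\Big(X_+(T(x))\,y,\ \overline{X_-(T(x))\,y}\Big),$$
where the bar denotes conjugation of coordinates. This map satisfies (1). It is complex linear in $x$ and real linear in $y\in\mathcal V_0\cong\mathbb R^{2m_0}$. By (3), its target has complex dimension at most $2m_0s/(s-1)$.

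Finally let $m$ satisfy (7), so that $2m_0\le m/s$. Take the orthogonal sum of $\lceil m/(2m_0)\rceil$ copies of $f$, all with the same argument $x$, and restrict $y$ to an $m$-dimensional subspace. This preserves (1), and
$$p\le\frac{s}{s-1}(m+2m_0)\le\frac{s+1}{s-1}\,m\le(1+\delta)m.\qquad∎$$

**Remark 1** The bound (7) is a polynomial in $n$ of degree $2\ell=O\big(\delta^{-1}\varepsilon^{-2}\log\frac{2}{\delta\varepsilon}\big)$. The accuracy may also depend on $n$. For fixed $\delta$ and $\varepsilon=n^{-c}$ one can take $\log m=O(n^{4c}\log^2n)$. So for $0<c<1/4$ the error is polynomially small while $m$ is subexponential.

### 3.3 Optimality of the rate

The next bound holds for all $m$. For exact designs without linear processing, the maximal rate was determined by Liang [Lia03].

**Theorem 2** *If $0\le\varepsilon<1$ and there is a complex $\varepsilon$-composition of size $[n,m,p]$, then*
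$$\frac mp\le\frac{(1+\varepsilon)^2(1+2/n)+4\varepsilon^2}{(1-\varepsilon)^2}.$$

**Proof:** Write $f(x,y)=\sum_ix_iB_iy$ with $B_i\in\mathbb C^{p\times m}$. Put
$$A_{ij}=B_i^*B_j,\qquad C_{ij}=\tfrac12(A_{ij}+A_{ij}^T),\qquad G=\sum_iA_{ii}.$$
For a real unit vector $y$, (1) says that the Hermitian matrix $(y^TC_{ij}y)_{ij}$ is within $\varepsilon$ of $I$ in the spectral norm. Hence the real symmetric matrix $C_{ii}$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$. For $i\ne j$, the real and imaginary parts of $C_{ij}$ are symmetric and have spectral norm at most $\varepsilon$. Consequently
$$\sum_{i,j}\|C_{ij}\|_{HS}^2\le nm(1+\varepsilon)^2+2n^2m\varepsilon^2,\qquad\operatorname{Tr}(GG^T)\le\|\operatorname{Re}G\|_{HS}^2\le n^2m(1+\varepsilon)^2.$$

Expanding the squares gives
$$0\le\frac12\sum_{i,j}\|B_iB_j^T+B_jB_i^T\|_{HS}^2=\operatorname{Tr}(GG^T)+\sum_{i,j}\operatorname{Tr}(A_{ij}^*A_{ij}^T).$$
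Here $\operatorname{Tr}(A_{ij}^*A_{ij}^T)=2\|C_{ij}\|_{HS}^2-\|A_{ij}\|_{HS}^2$. Therefore
$$\sum_{i,j}\|A_{ij}\|_{HS}^2\le n^2m\big[(1+\varepsilon)^2(1+2/n)+4\varepsilon^2\big].$$

The left side equals $\|\sum_iB_iB_i^*\|_{HS}^2$. The matrix $\sum_iB_iB_i^*$ has order $p$ and trace at least $(1-\varepsilon)nm$. So the left side is at least $(1-\varepsilon)^2n^2m^2/p$, and the claim follows. ∎

Thus the rate $m/(2p)$ is at most $1/2+O(\varepsilon+1/n)$ for small $\varepsilon$, however large $m$ is. By Theorem 1, polynomial $m$ already approaches this limit.

## 4 Application to the quadratic cone

### 4.1 Embedding the quadratic cone

Recall that the arrow matrix $\operatorname{Arw}(x)=\begin{pmatrix}x_0&\bar x^T\\\bar x&x_0I\end{pmatrix}$ is positive semidefinite exactly when $x\in\mathcal Q_n$.

**Theorem 3** *Let $0<\varepsilon<1$ and $0<\delta\le1$. For every $n$, the cone $\mathcal Q_n$ has an $(\varepsilon,3+\delta)$-embedding of order at most $C'n^C$. Here $C'$ depends only on $\varepsilon$ and $\delta$, and $C=O\big(\delta^{-1}\varepsilon^{-2}\log\frac2{\delta\varepsilon}\big)$.*

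**Proof:** Apply Theorem 1 with $\delta/3$ in place of $\delta$ and with equality in (7). Then $n+1\le\delta m/3$. Restrict the first argument to $\mathbb R^n$ and divide by $\sqrt{1+\varepsilon}$. This gives a real $M\times m$ matrix $A(\bar x)$, linear in $\bar x$, with $M\le(2+2\delta/3)m$. All its $m$ singular values $\sigma_j$ lie in $[(1-\varepsilon)|\bar x|,|\bar x|]$. Put
$$L(x)=\begin{pmatrix}x_0I_m&A(\bar x)^T\\A(\bar x)&x_0I_M\end{pmatrix}\oplus\operatorname{Arw}(x).\tag8$$

The eigenvalues of the first block are $x_0\pm\sigma_j$ and $x_0$. So this block is positive semidefinite on $\mathcal Q_n$, and $L$ satisfies the first condition of Definition 2. If $x_0=|\bar x|$, the $m$ eigenvalues $x_0-\sigma_j$ are at most $\varepsilon x_0$. The order is $N=m+M+n+1\le(3+\delta)m$. ∎

### 4.2 The norm inequality and iteration complexity

**Lemma 5** *Let $L$ be an $(\varepsilon,r)$-embedding, let $x$ be interior to $\mathcal Q_n$, and let $h\in\mathbb R^{n+1}$. Then $H=L(x)^{-1/2}L(h)L(x)^{-1/2}$ satisfies*
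$$(1-2\varepsilon\kappa(x))\,\|H\|_2\le\|H\|_F.$$

**Proof:** We may assume $2\varepsilon\kappa(x)<1$. For every $z$ we have $z-\lambda_2(z)e\in\mathcal Q_n$, and so $L(z)\succeq\lambda_2(z)I$.

Let $t=\|H\|_2$. Then $L(tx\pm h)\succeq0$, so $tx\pm h\in\mathcal Q_n$. After changing the sign of $h$ if necessary, $t$ is an eigenvalue of $H$. Then $L(y)$ is singular for $y=tx-h$, so $y$ is a boundary point. Also $y_0\le2tx_0\le2t\lambda_1(x)$.

By Definition 2 there is a subspace of dimension at least $N/r$ on which
$$w^TL(y)w\le\varepsilon y_0|w|^2\le2\varepsilon t\kappa(x)\,w^TL(x)w.$$
On this subspace $w^TL(h)w\ge t(1-2\varepsilon\kappa(x))\,w^TL(x)w$. By the min-max principle, $H$ has at least $N/r=1/k$ eigenvalues that are at least $t(1-2\varepsilon\kappa(x))$. This gives the claim. ∎

Now consider minimizing $c^Tx$ over the intersection of an affine space $x^0+\mathcal U$ with a product of $l$ quadratic cones. Embed each cone by Theorem 3. Let $L$ be the block diagonal sum of the embeddings, and add the scalar products of the blocks, so that $\nu=\langle I,I\rangle=(3+\delta)l$. Put
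$$F(x)=-\sum_{i=1}^lk_i\ln\det L_i(x_i).$$
Let $\eta(x,\mu)$ be the Newton decrement of $c^Tx/\mu+F(x)$ on the affine space.

**Corollary 1** *Let $x$ be strictly feasible with $\eta(x,\mu)\le1/4$, and suppose that $\kappa(x_i)\le1/(4\varepsilon)$ in every block. Then the full Newton step leads to a strictly feasible point $x^+$, and $\eta(x^+,\mu^+)\le1/4$ for*
$$\mu^+=\Big(1-\frac1{10\sqrt\nu}\Big)\mu.$$

**Proof:** We follow the usual argument for the logarithmic barrier; see [dK02]. Let $X=L(x)$, let $h$ be the Newton direction, and let $H=X^{-1/2}L(h)X^{-1/2}$. The Newton equations say that $H$ is an orthogonal projection onto $X^{-1/2}L(\mathcal U)X^{-1/2}$. It follows that
$$\eta(x,\mu)=\|H\|_F=\min_Z\|I-X^{1/2}ZX^{1/2}/\mu\|_F,$$
where $Z$ ranges over the symmetric block diagonal matrices with $\langle Z,L(u)\rangle=c^Tu$ for all $u\in\mathcal U$. The minimizer satisfies $X^{1/2}ZX^{1/2}=\mu(I-H)$.

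Lemma 5, applied to each block, gives $\|H\|_2\le2\|H\|_F\le1/2$. Hence $X^+=X^{1/2}(I+H)X^{1/2}$ is positive definite. The matrix $(X^+)^{1/2}Z(X^+)^{1/2}/\mu$ is similar, block by block, to $I-H^2$, and $\|H^2\|_F\le\|H\|_2\|H\|_F\le1/8$. Using the same $Z$ at $x^+$, with $\sigma=1/(10\sqrt\nu)$, we get
$$\eta(x^+,\mu^+)\le\frac{\|H^2\|_F+\sigma\sqrt\nu}{1-\sigma}\le\frac{1/8+1/10}{9/10}=\frac14.\qquad∎$$

So, while the condition numbers stay below $1/(4\varepsilon)$, the parameter $\mu$ is halved every $O(\sqrt l)$ iterations, whatever the dimensions of the cones. This is the rate obtained from the Clifford embedding in [SA98]. The range of (8) is not a Jordan algebra, and we make no claim about the primal-dual directions treated there.

### 4.3 Lower bounds on the parameter

Adams' theorem on vector fields [Ada62] has the following consequence [ALP65]. A linear space of real $N\times N$ matrices whose nonzero members are all invertible has dimension at most the Radon–Hurwitz number of $N$, and hence at most $2\log_2N+2$.

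**Proposition 1** *Every $(\varepsilon,r)$-embedding of $\mathcal Q_n$ with $\varepsilon<1$ has $r\ge2$. If $r=2$, its order is at least $2^{(n-2)/2}$.*

**Proof:** Let $\bar x\ne0$, and apply Definition 2 at the two points $(|\bar x|,\pm\bar x)$. It shows that $L(0,\bar x)$ has at least $N/r$ negative and at least $N/r$ positive eigenvalues. So $r\ge2$. If $r=2$, then $L(0,\bar x)$ is invertible for every $\bar x\ne0$, and the result quoted above applies. ∎

Our construction yields the parameter $N/m\ge1+M/m$. If $A$ in (8) is taken from a complex $\varepsilon$-composition on $\mathbb C^{n'}$ with $2n'\ge n$, then Theorem 2 gives $1+M/m\ge3-O(\varepsilon+1/n)$. So the constant 3 cannot be lowered by using better complex compositions in this construction.

## 5 Conclusion

At any fixed accuracy, exponential order is not needed to obtain a dimension-free parameter for the quadratic cone. Polynomial order suffices if the parameter is raised from 2 to $3+\delta$. The underlying bilinear maps have the best asymptotic rate that complex linear maps can have.

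Three questions remain open here. The first is whether, for small $\varepsilon$, embeddings of polynomial order exist with some fixed parameter strictly between 2 and 3. Proposition 1 excludes only the value 2. The second is whether the degree in Theorem 3 must grow as $\varepsilon\to0$. The third is the exact case: our method does not decide whether $(0,r)$-embeddings with bounded $r$ can have subexponential order.
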